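# Lower Bounds for 1-Step Majority-Logic Decoding of Binary Reed–Muller Codes Beyond Three Eighths of the Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ly and Soljanin gave a one-step majority-logic decoder that corrects $d/4$ errors in the Reed–Muller code $\mathrm{RM}(r,m)$ of length $n=2^m$ and distance $d=2^{m-r}$. We study the cost of correcting more, allowing arbitrary overlapping recovery sets with arbitrary positive weights. A short argument shows that $O(d\log n)$ recovery sets per symbol, each of size below $2^{r+1}$, correct $\lfloor 0.3(d-1)\rfloor$ errors. Our main result is a barrier at $3d/8$. Fix $3/8<\tau<1/2$ and assume $d\ge C\log n$, where $C$ depends only on $\tau$. Every such decoder correcting $\tau d$ errors needs $\Omega(n)$ recovery sets for the constant message symbol alone. However many sets it uses, some have size $\Omega(r2^r)$. If the votes are unweighted, their number is $\Omega(n2^{\gamma r})$, where $\gamma>0$ and $\gamma\to1/9$ as $\tau\to1/2$. For $d=\Theta(\log^2 n)$, the number of votes needed therefore rises from polylogarithmic to superlinear in $n$ between $0.3d$ and $0.376d$ errors.

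## I. Introduction

A majority-logic decoder estimates a message symbol by adding up the received symbols over each of several recovery sets and taking a vote among the sums [1], [2]. For the Reed–Muller (RM) code $\mathrm{RM}(r,m)$, Reed's algorithm [1] corrects every pattern of fewer than $d/2$ errors in $r+1$ rounds of voting. Chen [3] reduced this to two rounds when $r\le m/2$. One-step majority-logic decoding (1S-MLD) allows a single round. It has been studied through combinatorial designs by Rudolph [4], Ng [5], and Rahman and Blake [6].

Ly and Soljanin [7] constructed a 1S-MLD for all $r$ and $m$ that corrects $d/4$ errors or $d-1$ erasures. They call $d/4$ optimum on the basis of the bound $t\le (n-1)/(2(d^\perp-1))$ from [8], which they apply to the codes with $d=2$. That bound counts disjoint recovery sets. It fails for overlapping ones, as Proposition 1 below shows, so it does not identify the limit when $d$ is large. Later work has treated other families, including codes from ovals [9] and, with several rounds, Coxeter codes [10].

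Any limit below $d/2$ must take the cost of the decoder into account. Rudolph and Robbins [11] showed that every decoding function of a binary linear code is a weighted majority of nonorthogonal parity checks. We therefore ask how many recovery sets a given radius requires, and how large they must be. The closest lower bounds we know of concern the success probability of local decoders with few queries [12], [13]. To our knowledge, no earlier bound excludes correcting $d/2-1$ errors in $\mathrm{RM}(r,m)$ with $O(d\log n)$ recovery sets of size $O(2^r)$.

**Our contributions.** The lower bounds below concern the constant symbol $a_0$, so they apply to every decoder of the whole message. Weights are always positive.

- **Errors and erasures.** Correcting $d/4$ errors together with $d/4+b$ erasures takes at least $(b+1)(2^{r+2}-1)$ recovery sets (Theorem 1). For $d=4$ and $b=0$ this is tight to within one set.
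- **Number of recovery sets.** Correcting $(3/8+\delta)d$ errors takes at least $\min\{3\delta n,\frac12e^{\delta^2d}\}$ recovery sets (Theorem 2). If the sets are minimal and $d\ge8$, correcting $d/2-1$ errors takes at least $2^{r+2}-1$ (Theorem 3).
- **Size of recovery sets.** For fixed $\tau>3/8$ and $d\ge C_\tau m$, correcting $\tau d$ errors takes sets of size $\Omega(r2^r)$, whatever their number (Theorem 4). For large $r$, no reweighting of the sets in [7] reaches this radius.
- **A superlinear bound.** Fix $3/8<\tau<1/2$ and $\gamma<(\sqrt{24\tau-8}-1)^2/9$. For $d\ge C_{\tau,\gamma}m$, an unweighted decoder needs $\Omega(n2^{\gamma r})$ votes (Theorem 5 and Corollary 1).

Table I compares these bounds with two constructions.

**Table I.** Cost of decoding $a_0$ in one step. The last two rows assume $\tau>3/8$ and $d\ge Cm$.

| Result | Errors | Votes | Largest set |
|---|---|---|---|
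| Construction of [7] | $d/4$ | $\Theta(2^{(r+1)(m-r-1)})$ | $2^{r+1}-1$ |
| Construction of Proposition 1 | $\lfloor0.3(d-1)\rfloor$ | $O((r+1)d)$ | $2^{r+1}-1$ |
| Lower bound, positive weights | $\tau d$ | $\Omega(n)$ | $\Omega(r2^r)$ |
| Lower bound, unweighted | $\tau d$ | $\Omega(n2^{\gamma r})$ | $\Omega(r2^r)$ |

Section II fixes notation, and Section III defines the decoders and gives the construction. Section IV describes how an arbitrary recovery set meets the cosets of a subspace. Section V proves the lower bounds, and Section VI lists what remains open.

## II. Basic Definitions and Notations

Throughout, $m\ge r+2$ and
$$V=\mathbb F_2^m,\qquad n=2^m,\qquad d=2^{m-r},\qquad Q=2^{r+2}=4n/d .$$
Coordinates are indexed by the points of $V$, and binary words are identified with their supports. Subspaces are linear, and a *flat* is a coset of a subspace. The *length* of a set $S\subseteq V$ is $|S\cup\{0\}|$. For a function $f$ on $V$, we write $\mathbb Ef$ for its average. Numbers of errors and erasures are integers.

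We use Hoeffding's inequality [14]: a sum of at most $k$ independent $\{0,1\}$-valued variables exceeds its mean by $\Delta$ or more with probability at most $e^{-2\Delta^2/k}$. The same bound holds below the mean.

## III. Reed–Muller Codes Preliminaries

### A. Codes and Recovery Sets

The codewords of $\mathrm{RM}(r,m)$ are the functions $c=\sum_{|\sigma|\le r}a_\sigma\prod_{i\in\sigma}v_i$ on $V$. The coefficient $a_\sigma$ is a message symbol of order $|\sigma|$, and $a_0=c(0)$. We need two standard facts [15, Ch. 13]: every flat with $d$ points is a codeword, and every codeword sums to zero over every $(r+1)$-dimensional flat.

A *recovery set* for $a_\sigma$ is a set $S$ with $\sum_{x\in S}c(x)=a_\sigma$ for all codewords $c$. It is *minimal* if no proper subset is a recovery set. Minimality is required in [7]. We assume it only in Theorem 3.

The subspace $\mathscr S$ spanned by the unit vectors indexed by $\sigma$ is a recovery set for $a_\sigma$. So is each *petal* $W\setminus\mathscr S$, where $W\supseteq\mathscr S$ is a subspace of dimension $r+1$. The decoder of [7] uses $\mathscr S$ and all the petals.

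### B. 1-Step Majority-Logic Decoding

**Definition 1.** A *1S-MLD with $N$ votes* for a symbol is a list of recovery sets $S_1,\dots,S_N$ with weights $w_i>0$ summing to $1$. It is *unweighted* if all weights equal $1/N$. Repeated sets are allowed and are counted in $N$.

Suppose the positions in $Y$ are erased and those in $E\setminus Y$ are in error. Votes that meet $Y$ abstain. The weight of the right votes minus the weight of the wrong ones is
$$F(E,Y)=\sum_{i:\,S_i\cap Y=\emptyset}w_i(-1)^{|S_i\cap E|},\qquad F(E):=F(E,\emptyset).$$
The decoder *corrects $t$ errors together with $s$ erasures* if $F(E,Y)>0$ whenever $|E\setminus Y|\le t$ and $|Y|\le s$. It *corrects $t$ errors* if this holds with $s=0$.

A tie counts as a failure, since a fixed default value is wrong for some message. Breaking ties by a designated vote is also covered: in the unweighted case, double every vote and add that one.

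A recovery set for $a_0$ meets every subspace $A$ of size $d$ in an odd number of points, because $A$ is a codeword with $a_0=1$. Hence $F(E)=-F(A\setminus E)$ for $E\subseteq A$. A decoder for $a_0$ can therefore correct $t$ errors only if $t<d/2$.

**Proposition 1 (Few votes suffice up to $0.3d$).** *Every message symbol has an unweighted 1S-MLD with $6200(r+1)d$ votes, all of them petals, that corrects $\lfloor0.3(d-1)\rfloor$ errors.*

*Proof.* Let the symbol have order $\ell$, and fix $E$ with $|E|\le0.3(d-1)$. Build a chain $\mathscr S=W_\ell\subset\dots\subset W_{r+1}$ by choosing $W_{i+1}\setminus W_i$ uniformly among the nonzero cosets of $W_i$. There are $2^{m-i}-1\ge2^{r-i}(d-1)$ such cosets, and at most $|E|$ of them meet $E$. So the petal $W_{r+1}\setminus\mathscr S$ avoids $E$ with probability at least
$$\prod_{k\ge0}(1-0.3\cdot2^{-k})\ge0.7\cdot0.85\cdot0.925\cdot0.9625\cdot(1-0.0375)>0.509 .$$

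We now sample, as in [16]. Take $N=6200(r+1)d$ independent petals. The probability that at most half of them avoid $E$ is at most $e^{-2(0.009)^2N}<e^{-(r+1)d}$. There are at most $(en/d)^d\le e^{(r+1)d}$ sets $E$, so some choice of petals works for all of them. ∎

**Remark 1.** With unlimited cost, Definition 1 reaches $d/2-1$ errors. This is a variant of the observation in [11]. Let $\mathcal B$ be the family of sets of size below $d/2$, and repeat every recovery set $S$ exactly $|\mathcal B|+\sum_{D\in\mathcal B}(-1)^{|S\cap D|}$ times. The recovery sets form a coset of the dual code, so $\sum_S(-1)^{|S\cap D|}=0$ unless $D$ is a codeword. For $E\in\mathcal B$, it follows that $F(E)$ is a positive multiple of $1+|\mathcal B|\,\mathbf 1[E=\emptyset]$.

**Remark 2.** From now on all decoders are for $a_0$. The bounds extend to a symbol $a_\sigma$ of order $\ell$ with $(r,m)$ replaced by $(r-\ell,m-\ell)$. To see this, let $L=\{x:x_i=0\text{ for }i\in\sigma\}$, and let $p$ have degree at most $r-\ell$ in the variables outside $\sigma$. The codeword $p\prod_{i\in\sigma}(1+v_i)$ equals $p$ on $L$, vanishes elsewhere, and has $a_\sigma=p(0)$. Intersecting every recovery set with $L$ thus gives a decoder for $a_0$ in $\mathrm{RM}(r-\ell,m-\ell)$ with the same guarantees.

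## IV. Signatures of Recovery Sets

### A. Parities on the Cosets of a Subspace

Let $K$ be a subspace of size $d/4$. It has $Q$ cosets, and $Q$ linear forms vanish on it. For $h\notin K$, put $H_h=K\cup(K+h)$.

**Lemma 1 (Signature).** *For every recovery set $S$ for $a_0$, there is a linear form $\psi=\psi_{S,K}$ vanishing on $K$ such that*
$$(-1)^{|S\cap H_h|}=-(-1)^{\psi(h)}\qquad\text{for all }h\notin K. \tag{1}$$

*Proof.* Let $p(h)=|S\cap(K+h)|\bmod2$, a function on $V/K$. Put $\psi(0)=0$, and $\psi(h)=p(h)+p(0)+1$ for nonzero $h\in V/K$. Then (1) holds.

For distinct nonzero $h,h'\in V/K$, the cosets $0,h,h',h+h'$ make up a subspace of size $d$. Hence $p(0)+p(h)+p(h')+p(h+h')=1$. This says that $\psi(h)+\psi(h')+\psi(h+h')=0$, so $\psi$ is linear. ∎

We call $\psi_{S,K}$ the *signature* of $S$ at $K$.

**Example 1.** Consider a petal $W\setminus\{0\}$. If $W\cap K=\{0\}$, its signature is the form whose kernel is the hyperplane $W+K$. Otherwise $W$ meets every coset of $K$ evenly, and the signature is zero. The set $\{0\}$ also has signature zero.

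By (1), a vote with signature zero is wrong on all $Q-1$ patterns $H_h$. Any other vote is right on only $Q/2$ of them, which is barely more than half.

### B. Short Recovery Sets

We next show that a short recovery set often has signature zero while meeting $K$ in few points. The tool is the following inequality. For $g\equiv1$ it is the standard lower bound on a Gowers norm by the mean [17]. The idea of following an exponential weight while a subspace grows by one vector at a time appears in the work of Jaber, Kumar and Zuckerman on linear hashing [18].

**Lemma 2 (Weighted cube inequality).** *Let $f:V\to\mathbb R$ and $g:V\to(0,\infty)$. Let $h_1,\dots,h_j\in V$ be independent and uniform, and put $h_I=\sum_{i\in I}h_i$ for $I\subseteq\{1,\dots,j\}$. Then*
$$\Lambda_j(f,g):=\mathbb E_{h_1,\dots,h_j}\frac{\big(\mathbb E_x\prod_I f(x+h_I)\big)^2}{\prod_{I\ne\emptyset}g(h_I)}\ \ge\ \frac{(\mathbb Ef)^{2^{j+1}}}{(\mathbb Eg)^{2^j-1}}.$$

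*Proof.* Equality holds for $j=0$. Assume the claim for $j$, and put $k=2^j$. Let $f_h(x)=f(x)f(x+h)$ and $g_h(x)=g(x)g(x+h)$. Conditioning on $h=h_{j+1}$ gives
$$\Lambda_{j+1}(f,g)=\mathbb E_h\frac{\Lambda_j(f_h,g_h)}{g(h)}\ge\mathbb E_hR_h,\qquad R_h:=\frac{(\mathbb Ef_h)^{2k}}{(\mathbb Eg_h)^{k-1}g(h)}.$$
By the definition of $R_h$,
$$|\mathbb Ef_h|=R_h^{\frac1{2k}}\,(\mathbb Eg_h)^{\frac{k-1}{2k}}\,g(h)^{\frac1{2k}}.$$
The three exponents sum to at most $1$, so Hölder's inequality applies to the average over $h$. Since $\mathbb E_h\mathbb Ef_h=(\mathbb Ef)^2$ and $\mathbb E_h\mathbb Eg_h=(\mathbb Eg)^2$, it gives
$$(\mathbb Ef)^{4k}\le(\mathbb E_hR_h)\,(\mathbb Eg)^{2k-1}.$$
This is the claim for $j+1$. ∎

For $0<\theta\le1$ and a uniformly random subspace $K$ of size $d/4$, define
$$\beta_\theta(S)=\mathbb E_K\Big[\theta^{|(S\cap K)\setminus\{0\}|}\,\mathbf 1[\psi_{S,K}=0]\Big].$$

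**Lemma 3.** *If a recovery set $S$ for $a_0$ has length at most $\kappa2^r$, where $\kappa\le d/4$, then*
$$\beta_\theta(S)\ge\exp\Big(-\frac{1+3\theta}{4\theta}\,\kappa-\frac{2\kappa^2}{d}\Big)-\frac1Q .$$

*Proof.* Let $f=-1$ on the symmetric difference $S\triangle\{0\}$ and $f=1$ elsewhere. Let $g=1/\theta$ on $S$ and $g=1$ elsewhere. Take $2^j=d/4$.

If $h_1,\dots,h_j$ are linearly independent, they span a uniformly random $K$. By (1), for every $x\in V$,
$$\prod_If(x+h_I)=(-1)^{|S\cap K|+1+\psi_{S,K}(x)}.$$
The numerator in $\Lambda_j(f,g)$ is then $\mathbf 1[\psi_{S,K}=0]$, and the denominator is $\theta^{-|(S\cap K)\setminus\{0\}|}$. The vectors are dependent with probability at most $(2^j-1)/n<1/Q$, and the quotient never exceeds $1$. Therefore $\Lambda_j(f,g)\le\beta_\theta(S)+1/Q$.

Put $\rho=\kappa/d\le1/4$. Then
$$\mathbb Ef\ge1-2\rho\ge e^{-2\rho-4\rho^2},\qquad 1\le\mathbb Eg\le e^{(1/\theta-1)\rho}.$$
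Lemma 2 gives $\Lambda_j(f,g)\ge\exp\big(-\kappa-2\kappa^2/d-(1/\theta-1)\kappa/4\big)$, as required. ∎

## V. Limits of One-Step Majority-Logic Decoding

### A. Errors and Erasures

**Lemma 4.** *Fix a subspace $K$ of size $d/4$ and a set $Y\subseteq V$. Suppose $F(H_h,Y)>0$ for all $h\notin K$. Then every nonzero linear form vanishing on $K$ is the signature of a vote that avoids $Y$.*

*Proof.* The argument is a Fourier form of the Plotkin bound. Let $\omega_\psi\ge0$ be the total weight of the votes that avoid $Y$ and have signature $\psi$. By (1), for nonzero $h\in V/K$,
$$\hat\omega(h):=\sum_\psi\omega_\psi(-1)^{\psi(h)}=-F(H_h,Y)<0 .$$
For $\psi\ne0$, Fourier inversion on $V/K$ gives
$$\omega_\psi-\omega_0=-\frac2Q\sum_{h:\,\psi(h)=1}\hat\omega(h)>0 .$$
Hence $\omega_\psi>0$. ∎

**Theorem 1 (Errors and erasures).** *Let $b\ge0$ be an integer. A 1S-MLD for $a_0$ that corrects $d/4$ errors together with $d/4+b$ erasures has*
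$$N\ge(b+1)(2^{r+2}-1).$$

*Proof.* Fix $K$. Suppose that some nonzero signature $\psi$ belongs to at most $b$ votes. Choose a point from each of them, and let $Y$ consist of $K$ and the chosen points. Then $|Y|\le d/4+b$ and $|H_h\setminus Y|\le d/4$, so $F(H_h,Y)>0$ for all $h\notin K$. No vote with signature $\psi$ avoids $Y$, which contradicts Lemma 4. Thus each of the $Q-1$ nonzero signatures belongs to at least $b+1$ votes. ∎

Taking $b=d/4-1$ shows that correcting all combinations with $2t+s<d$ requires at least $n-d/4$ votes.

**Example 2.** Let $d=4$ and $b=0$, so the bound is $n-1$. The decoder of [7] has $n$ votes, namely $\{0\}$ and the $n-1$ punctured hyperplanes. It corrects one error together with one erasure:

- An error at the origin affects only the vote $\{0\}$.
- An error elsewhere affects $n/2-1$ of the $n-1$ hyperplanes, so erasing the origin does no harm.
- If instead a second nonzero point is erased, the surviving hyperplanes split evenly and $\{0\}$ decides correctly.

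That decoder is therefore within one vote of optimal for this task.

### B. Errors Only

Erasing a set $Y$ has the same average effect on $F$ as flipping a random subset of $Y$, which costs about $|Y|/2$ errors. Applied to an erased $K$ and an erroneous coset $K+h$, this costs $d/8+d/4=3d/8$ errors. The rare large subsets need care, since the decoder may fail badly on them. We control them with the counting argument behind the uncertainty principle [19].

**Lemma 5 (Errors simulate erasures).** *Let a 1S-MLD with $N$ votes correct $t$ errors. Let $E,Y\subseteq V$ with $Y\neq\emptyset$, and let $\Delta>0$. If*
$$|E\setminus Y|+|Y|/2+\Delta\le t\qquad\text{and}\qquad 2N<e^{2\Delta^2/|Y|},$$
*then $F(E,Y)>0$.*

*Proof.* For a uniformly random $X\subseteq Y$, put $\varphi(X)=F((E\setminus Y)\cup X)$. Vote $i$ contributes a multiple of the character $(-1)^{|S_i\cap X|}$, which is trivial exactly when $S_i$ avoids $Y$. Hence $\mathbb E\varphi=F(E,Y)$.

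The function $\varphi$ has at most $N$ nonzero Fourier coefficients, each at most $\mathbb E|\varphi|$ in absolute value. So $\max|\varphi|\le N\,\mathbb E|\varphi|$.

We have $\varphi(X)>0$ whenever $|X|\le|Y|/2+\Delta$. Thus $\varphi$ is not identically zero, and it is negative with probability at most $\eta=e^{-2\Delta^2/|Y|}$. If $\mathbb E\varphi\le0$, then
$$\mathbb E|\varphi|\le2\,\mathbb E\max(-\varphi,0)\le2\eta\max|\varphi|\le2\eta N\,\mathbb E|\varphi|<\mathbb E|\varphi|,$$
a contradiction. ∎

**Theorem 2 (Number of recovery sets).** *Let $\delta>0$. A 1S-MLD for $a_0$ that corrects $t\ge(3/8+\delta)d$ errors has*
$$N\ge\min\big\{3\delta n,\ \tfrac12e^{\delta^2d}\big\}.$$
*In particular, $N\ge3\delta n$ if $d\ge m/\delta^2$.*

*Proof.* Since $t<d/2$, we have $\delta<1/8$. Assume $2N<e^{\delta^2d}$, and put $b=\lfloor\delta d\rfloor$ and $\Delta=\delta d/2$.

Let $|E\setminus Y|\le d/4$ and $0<|Y|\le d/4+b$. Then $|E\setminus Y|+|Y|/2+\Delta\le t$. Also $|Y|\le d/2$, so $2\Delta^2/|Y|\ge\delta^2d$. Lemma 5 gives $F(E,Y)>0$, and the case $Y=\emptyset$ holds by hypothesis. Theorem 1 now yields
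$$N\ge\delta d(Q-1)=\delta(4n-d)\ge3\delta n.$$
Finally, $d\ge m/\delta^2$ implies $\frac12e^{\delta^2d}\ge n/2\ge3\delta n$. ∎

Repeated sets can be merged into a single weighted vote, so Theorems 1 and 2 bound the number of *distinct* recovery sets. Theorem 2 says little when $d$ is constant. For minimal recovery sets, that case has a direct argument.

**Theorem 3 (Minimal recovery sets).** *Let $d\ge8$. A 1S-MLD for $a_0$ that uses only minimal recovery sets and corrects $d/2-1$ errors has $N\ge2^{r+2}-1$.*

*Proof.* The only minimal recovery set containing the origin is $\{0\}$. Let $w\ge0$ be its total weight, and let $G(E)$ be the contribution of the other votes to $F(E)$.

Fix $K$ and $h\notin K$. For $X\subseteq K\setminus\{0\}$, put $E_X=X\cup(K+h)$. If $X=K\setminus\{0\}$, the decoder corrects $E_X$, so $G(E_X)>-w$. For every other $X$ it corrects $E_X\cup\{0\}$, so $G(E_X)>w$.

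There are at least two choices of $X$, so the average of $G(E_X)$ is positive. That average equals $F(H_h,K)$. Lemma 4 with $Y=K$ gives $N\ge Q-1$. ∎

**Example 3.** The code $\mathrm{RM}(m-3,m)$ has $d=8$. By Proposition 1, $O(\log n)$ minimal recovery sets correct two errors. By Theorem 3, three errors require at least $n/2-1$ of them.

### C. Size of the Recovery Sets

For $\theta,\delta>0$, put
$$\lambda=\lambda(\theta,\delta)=\frac{4\theta}{1+3\theta}\,(\ln2-\delta).$$

**Theorem 4 (Long recovery sets are necessary).** *Let $d\ge m/\delta^2$. Suppose a 1S-MLD for $a_0$, with any number of votes, corrects $t\ge(3/8+\theta/8+\delta)d$ errors. Then its votes of length at most $\lambda r2^r$ have total weight at most $\frac34e^{-\delta r/2}$.*

*Proof.* Since $t<d/2$, we have $\theta<1$, $\delta<1/8$ and $0<\lambda<1$. We average $F$ over a random error pattern and then apply Lemma 3.

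**Step 1 (The error pattern).** Choose $K$ uniformly, and then $h\notin K$ uniformly. Let $X$ contain each point of $K\setminus\{0\}$ independently with probability $(1-\theta)/2$. Put $E=H_h\setminus X$. Then
$$\mathbb E|E|=\frac d2-\Big(\frac d4-1\Big)\frac{1-\theta}2\le\frac{(3+\theta)d}8+\frac12 .$$
If $|E|\ge t+1$, then $|E|$ exceeds its mean by at least $\delta d$. By Hoeffding's inequality, this has probability at most $e^{-8\delta^2d}\le e^{-8m}\le1/Q$. Otherwise $F(E)>0$. As $F\ge-1$, we get $\mathbb EF(E)\ge-1/Q$.

**Step 2 (Averaging the votes).** Fix $K$ and a recovery set $S$. The average of $(-1)^{|S\cap X|}$ is $\theta^{|(S\cap K)\setminus\{0\}|}$. By (1), the average of $(-1)^{|S\cap H_h|}$ over $h$ is $-1$ if $\psi_{S,K}=0$, and $1/(Q-1)$ otherwise. Therefore
$$\mathbb E_{h,X}(-1)^{|S\cap E|}=\theta^{|(S\cap K)\setminus\{0\}|}\,\frac{1-Q\,\mathbf 1[\psi_{S,K}=0]}{Q-1}.$$
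Averaging over $K$ and the votes gives $(Q-1)\,\mathbb EF(E)\le1-Q\sum_iw_i\beta_\theta(S_i)$. With Step 1, this yields
$$\sum_iw_i\beta_\theta(S_i)\le\frac2Q. \tag{2}$$

**Step 3 (The short votes).** Put $\kappa=\lambda r$. Then $\kappa\le r\le\delta^2d\le d/4$, and $2\kappa^2/d\le2\delta^2r\le\delta r/2$. By Lemma 3, every vote of length at most $\kappa2^r$ satisfies
$$\beta_\theta(S_i)\ge2^{-r}e^{\delta r/2}-1/Q .$$
Let $w$ be the total weight of these votes. All terms in (2) are nonnegative, so
$$w\,2^{-r}e^{\delta r/2}\le\frac{2+w}Q\le\frac34\,2^{-r}.$$
This is the claimed bound. ∎

**Remark 3.** Fix $\tau>3/8$, and let $d\ge Cm$ with $C$ large enough in terms of $\tau$.

1. The sets in [7] have length at most $2^{r+1}$. For large $r$, no family of sets within a constant factor of that length corrects $\tau d$ errors.
2. Theorem 4 is also a query lower bound. Suppose a nonadaptive local decoder for $a_0$ outputs the sum of the bits it reads and never errs on a codeword. To succeed with probability above $1/2$ against $\tau d$ errors, it needs $\Omega(r2^r)$ queries.

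### D. A Superlinear Number of Votes

Long recovery sets rarely survive random erasures, while Theorem 2 requires many survivors. Together these facts give a stronger bound for unweighted decoders.

**Theorem 5 (Unweighted decoders).** *Let $\theta,\delta,z>0$ and $d\ge m/\delta^2$. An unweighted 1S-MLD for $a_0$ that corrects*
$$t\ge\Big(\frac38+\frac\theta8+\frac z2+3\delta\Big)d$$
*errors has $N\ge\frac\delta2\,n\,e^{z\lambda r}$.*

*Proof.* Since $t<d/2$, we have $z<1/4$, $\delta<1/8$ and $0<\lambda<1$. The claimed bound is then below $n^2$, so we may assume $N\le n^2$. Call a vote *long* if its length exceeds $\lambda r2^r$. Let $Z$ be the set formed by $\lceil zd\rceil$ independent uniform points of $V$.

**Step 1 (The survivors form a decoder).** Put $t'=\lceil(3/8+\theta/8+\delta)d\rceil$ and $\Delta=\delta d$. Since $\delta d\ge m/\delta>3/2$, we have $t'+|Z|/2+\Delta\le t$. Since $m\ge2$ and $|Z|\le d$, we also have
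$$2N\le2n^2<e^{2m}\le e^{2\Delta^2/|Z|}.$$
Lemma 5 gives $F(E,Z)>0$ whenever $|E|\le t'$. So, for every outcome of $Z$, the votes avoiding $Z$ form an unweighted 1S-MLD that corrects $t'$ errors.

**Step 2 (Many long votes survive).** By Theorem 2, this decoder has at least $3\delta n$ votes. By Theorem 4, at least a quarter of them are long. Hence at least $\frac34\delta n$ long votes avoid $Z$.

**Step 3 (Each long vote rarely survives).** A long vote $S$ has $|S|\ge\lambda r2^r-1$. It avoids $Z$ with probability at most
$$e^{-zd|S|/n}\le e^{-z\lambda r+zd/n}\le e^{1/4}e^{-z\lambda r}.$$
Taking expectations in Step 2 gives $\frac34\delta n\le Ne^{1/4}e^{-z\lambda r}$. The theorem follows because $\frac34e^{-1/4}>\frac12$. ∎

**Corollary 1.** *Let $3/8<\tau<1/2$ and*
$$\gamma<\frac{(\sqrt{24\tau-8}-1)^2}{9}.$$
*There is $\delta>0$ such that, whenever $d\ge m/\delta^2$, every unweighted 1S-MLD for $a_0$ correcting at least $\tau d$ errors has $N\ge\frac\delta2\,n\,2^{\gamma r}$.*

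*Proof.* Put $\xi=\sqrt{24\tau-8}$, so that $1<\xi<2$. For small $\delta>0$, take
$$\theta=\frac{\xi-1}3,\qquad z=\frac{\xi(\xi-1)}{12}-6\delta .$$
Then $3/8+\theta/8+z/2+3\delta=\tau$, and $z\lambda\to\frac19(\xi-1)^2\ln2$ as $\delta\to0$. Apply Theorem 5. ∎

For example, correcting $d/2-1$ errors with unweighted votes takes at least $n^{19/18-o(1)}$ votes when $r=\lfloor m/2\rfloor$. It takes at least $n^{10/9-o(1)}$ votes when $d=\Theta(m^2)$. For these two families, Proposition 1 uses $O(\sqrt n\log n)$ and $O(\log^3n)$ votes, respectively.

## VI. Conclusion

The radius $d/4$ of [7] can be raised to $\lfloor0.3(d-1)\rfloor$ with $O(d\log n)$ recovery sets of the same size. For RM codes of large order with $d\ge C\log n$, any fixed fraction of $d$ above $3/8$ requires $\Omega(n)$ recovery sets, some of size $\Omega(r2^r)$.

We have not determined the largest fraction attainable with $O(d\log n)$ votes, which lies between $0.3$ and $0.375$. We have no matching upper bound on the number of votes beyond $3d/8$, and our lower bounds are only polynomial in $n$. The proofs use positivity of the weights, so they do not cover decoders that complement some votes.
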